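# A Sharp Threshold for Communication-Efficient Distributed Linear Discriminant Analysis with an Ill-Conditioned Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ Gaussian observations of dimension $p$ are divided evenly among $k$ machines. Distributed linear discriminant analysis (LDA) by averaging local inverse covariance matrices sends only a few vectors per machine, but its theory requires $kp/n\to c<1$. We show that $c=1$ is a barrier for all protocols with this budget, once the covariance matrix may be ill-conditioned. Its eigenvalues may lie anywhere in $[1/\kappa,\kappa]$, where $\kappa=\exp(\log^3p)$. Each machine may send a fixed number of arbitrary messages of $p\log_2\kappa$ bits, in any adaptive order, with free broadcast. If $c<1$ and $p/n\to0$, the minimax relative efficiency tends to one. If $c>1$ and $k\le p/\log^6p$, no protocol is asymptotically better in the worst case than a rule that ignores the data. Because $k/p\to\infty$ restores full efficiency, the required sample size jumps from order $p$ to order $p^2$, up to logarithmic factors, as $c$ crosses one. The proof simulates every such protocol by a small number of matrix–vector products.

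*Key words and phrases:* Communication complexity, distributed learning, linear discriminant analysis, minimax relative efficiency, Wishart matrix.

## 1. Introduction

When data are held at many sites, a statistical procedure is judged by what it transmits as well as by its accuracy. Averaging local estimators is the cheapest strategy, and its efficiency is well understood (Rosenblatt and Nadler, 2016; Dobriban and Sheng, 2021). Its guarantees limit the number of machines. It is usually unclear whether such a limit belongs to averaging or to the problem.

For LDA, Tian and Gu (2017) treated sparse discriminant directions. Without sparsity, Li and Zhao (2022) showed that a few $p$-vectors per machine can replace the local $p\times p$ scatter matrices. With bounded eigenvalues and equal priors, their two-round estimator is fully efficient when $p/n\to0$ and $kp/n\to c<1$. For $c>1$ the local covariance matrices are singular and the estimator is undefined. One might hope to repair it by regularization, nonlinear messages, or a long sequence of adaptive updates.

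The lower bounds we know do not exclude this.

- Bounds for interactive mean estimation (Zhang et al., 2013; Braverman et al., 2016) give only about $p$ bits here.
- Quadratic communication bounds concern worst-case linear systems (Vempala, Wang, and Woodruff, 2020), or one-way communication with fewer than $p$ observations in total (Dagan, Kur, and Shamir, 2019).
- The memory bounds of Sharan, Sidford, and Valiant (2019) and OpenAI (2026) concern isotropic designs and high accuracy.
- The bounds of Braverman et al. (2020) and Dereziński, Epperly, and Meyer (2026) assume access through matrix–vector products.

Our setting has a further difficulty. For fixed $c$, any sufficiently large constant number of machines jointly hold enough data to classify well, so grouping the machines into two parties destroys the hardness.

We prove that no repair is possible over a class with a quasi-polynomial condition number. With $1.01p$ observations per machine, one round and any diverging $k$ suffice. With $0.99p$ observations per machine, at least $p/\log^6p$ machines are needed merely to beat guessing. Each machine is limited to a fixed number of vectors' worth of bits. The messages, local computation, broadcasts, and overall number of rounds are otherwise unrestricted.

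The proof is a simulation theorem in the spirit of Raz and McKenzie (1999) and Göös, Pitassi, and Watson (2017), whose density-restoring partitions we adapt. We also use the Fourier argument for plane transforms of Falconer (1980) and the Wishart recursion of Braverman et al. (2020). The main new tool, Lemma 3, bounds the likelihood of a message at a generic parameter value by its local average.

Section 2 defines the protocols, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

Throughout, $p\to\infty$ and $L=\log p$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, or the total variation norm of a measure. We write $\sigma_i(Z)$ for the $i$th largest singular value of $Z$, $P_U$ for the projection onto a subspace $U$, and $P_U^\perp=I-P_U$.

## 2. Communication-Efficient Protocols for LDA

### 2.1 The centralized benchmark

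The classes are $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with fixed known prior probabilities $\pi_1,\pi_2>0$. Each machine holds $m=n/k$ independent labeled observations, and both local class proportions are bounded away from zero. Put $\mu_d=\mu_1-\mu_2$, $\mu_a=(\mu_1+\mu_2)/2$, $\beta=\Sigma^{-1}\mu_d$, and $\delta^2=\mu_d^\top\beta$. Fisher's rule compares $(H-\mu_a)^\top\beta$ with $\log(\pi_2/\pi_1)$ for a new observation $H$. Its accuracy is
$$A_{cen}=\pi_1\Phi\Big(\frac\delta2-\frac{\log(\pi_2/\pi_1)}\delta\Big)+\pi_2\Phi\Big(\frac\delta2+\frac{\log(\pi_2/\pi_1)}\delta\Big).$$
Pooled data attain this accuracy asymptotically whenever $p/n\to0$, whatever the conditioning of $\Sigma$.

Fix $\delta_0>0$ and let $\kappa=\exp(L^3)$. The parameter set $\mathcal P$ is defined by $\delta\ge\delta_0$ and
$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad\|\mu_1\|,\|\mu_2\|\le\kappa.\tag{2.1}$$

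### 2.2 Protocols with a bounded number of vectors

**Definition 1.** In an *$r$-vector protocol*, the machines write on a public board. At each step, the board and shared random coins determine which machine writes next. Its message takes at most $\kappa^p$ values and is any measurable function of its data, the board, and the coins. Each machine writes at most $r$ times and may reuse all its data. The hub then outputs an arbitrary classifier based on the board and the coins.

A $p$-vector with entries clipped at $\pm\kappa^4$ and rounded to multiples of $\kappa^{-4}$ takes nine messages. The definition therefore covers the communication patterns of both estimators of Li and Zhao (2022). Let $A$ be the probability that the output classifies a new observation correctly. The minimax relative efficiency is
$$\mathrm{RE}_r=\sup_{r\text{-vector protocols}}\ \inf_{\mathcal P}\ A/A_{cen}.$$
A constant classifier shows that $\mathrm{RE}_r\ge\max(\pi_1,\pi_2)$.

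## 3. Theoretical Properties

### 3.1 Simulation by matrix–vector products

We consider two conditions.

(C1) $p/n\to0$ and $\limsup kp/n<1$.

(C2) $\liminf kp/n>1$ and $k\le p/L^6$.

Extra observations can be ignored, so under (C2) we may take $m=\lfloor(1-\eta)p\rfloor$ for a fixed $\eta\in(0,1)$. Set
$$d=\lfloor p/L^3\rfloor,\quad q=p-d,\quad t=\kappa^{1/5},\quad s=t^2,\quad\tau=p^{-5}.$$
Let $B\in\mathbb R^{q\times d}$ have independent $N(0,s^2)$ entries. Suppose that machine $l$ holds
$$(G_l,\;G_lB+N_l+\tau\Xi_l),\tag{3.1}$$
where $G_l\in\mathbb R^{m\times q}$ and $\Xi_l\in\mathbb R^{m\times d}$ are independent standard Gaussian matrices. Since $m<q$, the term $G_lB$ masks $N_l$. A *column query* $w$ returns $(N_1w,\dots,N_kw)$, and a *row query* $(l,v)$ returns $v^\top N_l$.

**Proposition 1.** *Assume (C2) and fix $r$. For each deterministic $r$-vector protocol, there is a randomized algorithm that is given $B$, makes $o(d)$ adaptive queries, and outputs a board. The joint law of $B$ and this board is within $o(1)$ in total variation of its law under (3.1). Both bounds are uniform over protocols and over fixed matrices with $\|N_l\|\le p^3$.*

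The next result shows that so few queries cannot detect singularity.

**Proposition 2.** *Let $W$ be a $d\times d$ Wishart matrix with identity scale. Given $W$, let $N$ have any number of independent $N_d(0,W)$ rows. For an algorithm making $o(d)$ adaptive queries $Nw$ or $z^\top N$, the laws of the answers under $d-1$ and $d$ degrees of freedom are within $o(1)$ in total variation.*

### 3.2 Minimax relative efficiency

Theorem 1 records the attainable side. It follows by removing the bias from the one-shot estimator. Theorem 2 is the main result.

**Theorem 1.** *If (C1) holds, or if $k/p\to\infty$, then $\mathrm{RE}_r\to1$ for every $r\ge18$. One simultaneous round suffices.*

**Theorem 2.** *Under (C2), for every fixed $r$,*
$$\mathrm{RE}_r\to\max(\pi_1,\pi_2).$$
*Moreover, there are two priors on $(\mu_1,\mu_2,\Sigma)$ with the following properties.*

*(i) With probability tending to one, both satisfy (2.1), the first has $\delta\ge p$, and the second has $\delta\le1/p$.*

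*(ii) Uniformly over $r$-vector protocols, the two joint laws of the board and a new labeled observation are within $o(1)$ in total variation.*

Thus, under (C2), the hub cannot even tell almost separable classes from almost identical ones. If $kp/n\to c\in(0,1)$, full efficiency needs only $n/p\to\infty$. If $c\in(1,\infty)$, any nontrivial efficiency needs $n\gtrsim p^2/\log^6p$, while $n/p^2\to\infty$ gives full efficiency.

## 4. Discussion

We have shown that $c<1$ is more than a condition for inverting local matrices. Over $\mathcal P$, it marks the boundary of what a fixed number of vectors per machine can achieve, unless there are nearly $p$ machines.

The lower bound relies on ill-conditioning, and we do not claim it under the bounded-eigenvalue condition of Li and Zhao (2022). We leave open whether a polynomial condition number suffices, and whether the limit per machine can be replaced by a limit on total communication. The case $c=1$ and the logarithmic gap in $k$ also remain open.

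## Supplementary Material

### S1. Proof of Theorem 1

Assume (C1), and use at most $p$ machines, which preserves $p/n\to0$. Let $S_l$ be the pooled local scatter matrix, with $f=m-2$ degrees of freedom. Machine $l$ sends $\hat\mu_a^{(l)}$ and $\hat\beta_l=(f-p-1)S_l^{-1}\hat\mu_d^{(l)}$, and the hub averages them.

For the analysis, change coordinates so that $\Sigma=I$. The inverse Wishart moments (von Rosen, 1988) are
$$\mathbb ES_l^{-1}=\frac{I}{f-p-1},\qquad\mathbb ES_l^{-2}=\frac{(f-1)I}{(f-p)(f-p-1)(f-p-3)}.$$
Since $S_l$ is independent of the local means, $\hat\beta_l$ is unbiased and
$$\mathbb E\|\hat\beta-\beta\|^2=O\{(1+\delta^2)p/n\},\qquad\mathbb E\|\hat\mu_a-\mu_a\|^2=O(p/n).$$
The estimated score therefore differs from Fisher's score by $o_p(\delta+\delta^2)$, uniformly over $\mathcal P$. Fisher's score is $N(\pm\delta^2/2,\delta^2)$. Considering subsequences on which $\delta$ is bounded or diverges gives $A-A_{cen}\to0$ uniformly. With probability tending to one, clipping does not occur, and rounding changes each whitened vector by at most $\kappa^{-3}$.

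If $k/p\to\infty$, let at most $p^2$ machines each send one observation from each class. The hub forms groups of $2p$ machines and applies the same estimator to the groups. Their whitened scatter matrices have bounded condition numbers outside an event of exponentially small probability, so rounding is again harmless. ∎

### S2. Proofs of Proposition 2 and Theorem 2

*Proof of Proposition 2.* Let $U$ be the span of the right queries so far. Condition on $W$ and the answers. In an orthonormal basis complementary to the left queries, the rows of $N$ are independent $N_d(0,W)$ vectors conditioned on their projections onto $U$. A new right query $w$ can thus be answered from $WP_U$ and $Ww$. A new left query can be answered from $WP_U$ and one fresh draw from $N_d(0,W)$, corrected by regression on its $U$-component.

We supply these products and draws while maintaining $W=W_0+X^\top X$. Here $W_0$ is known, and $X$ has $f$ independent $N_d(0,P_U^\perp)$ rows given the past.

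- For a unit $w\perp U$, reveal $x=X^\top Xw/\|Xw\|$. This is $\chi_fw$ plus an independent standard normal vector orthogonal to $U$ and $w$. Add $w$ to $U$.
- For a draw, take standard normal $g_1,g_2$ and return $W_0^{1/2}g_1+X^\top g_2=W_0^{1/2}g_1+\chi_fx$. Reveal $x=X^\top g_2/\|g_2\|\sim N_d(0,P_U^\perp)$.

In either case, add $xx^\top$ to $W_0$ and reduce $f$ by one. Rotational invariance preserves the description, and $WP_U=W_0P_U$. The degrees of freedom enter only through $o(d)$ independent variables $\chi_f$, with $f\ge d/2$. The Kullback–Leibler divergence between $\chi_f^2$ and $\chi_{f+1}^2$ is $O(1/f)$, so Pinsker's inequality completes the proof. ∎

*Proof of Theorem 2.* Take $\mu_1=-\mu_2=p^{-3}e_p/2$ and
$$\Sigma=\begin{pmatrix}I&0\\B^\top&I\end{pmatrix}\begin{pmatrix}I&0\\0&W+\tau^2I\end{pmatrix}\begin{pmatrix}I&B\\0&I\end{pmatrix}.$$
The Wishart matrix $W$ is independent of $B$. It has $d-1$ degrees of freedom under the first prior and $d$ under the second. Since $s^2=\kappa^{4/5}$, (2.1) holds with probability tending to one. Also,
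$$\delta^2=p^{-6}\{(W+\tau^2I)^{-1}\}_{dd}.$$
Under the first prior, $W$ has a uniformly distributed unit null vector $w$, so $\delta^2\ge p^4w_d^2$. Under the second, $\delta^2\le p^{-6}(W^{-1})_{dd}$ and $1/(W^{-1})_{dd}\sim\chi_1^2$. This proves (i).

After subtracting the known means, the data have the form (3.1), with $N_l$ having independent $N_d(0,W)$ rows. By Markov's inequality, $\max_l\|N_l\|\le p^3$ with probability tending to one. Condition on the coins and apply Proposition 1. A new labeled observation can be generated from $B$ and one additional row. Proposition 2, applied to the stack of all rows, gives (ii).

Under the second prior, every classifier has average accuracy at most $\max(\pi_1,\pi_2)+o(1)$. By (ii), the same holds for the protocol under the first prior. Under that prior, the parameter belongs to $\mathcal P$ and $A_{cen}=1-o(1)$ with probability tending to one. ∎

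### S3. Preliminaries for Proposition 1

Constants may depend on $r$ and $\eta$. Put
$$\nu=q-m\ge\eta p/2,\qquad b=\lceil100(r+1)/\eta\rceil,\qquad Q=\exp(L^{3/2}),\qquad\epsilon=p^{-12},$$
$$i_a=2^{a-1}\lceil L^{7/4}\rceil,\qquad K=\min\{a:4i_a\ge d/2\}=O(L),$$
$$R_j=p^{50(2r-j)+3},\qquad u_j=tQ^{4(2r-j)}\qquad(0\le j\le2r).$$
We repeatedly use $s^d=e^{O(p)}$ and $Q^K=t^{o(1)}$. A quantity is *negligible* if it is at most $\exp\{-p^4+O(p^2)\}$.

**Gaussian shifts.** Let $\Gamma(C)$ be the law of a $q\times d$ matrix with independent $N(0,C)$ rows. Convolutions act on $B$ unless stated otherwise. Suppose that $0\le f\le e^{O(p^2)}$, the rows of $D$ lie in the range of $C$, and $\|DC^{-1/2}\|\le p^{-3}$. The Gaussian likelihood ratio exceeds two with negligible probability, so
$$\Gamma(C)*f(\cdot+D)\le2\,\Gamma(C)*f+\text{negligible}.\tag{S.1}$$

**Flat-top kernels.** Fix an even function $\xi$ with $\hat\xi=1$ on $[-1,1]$ and $|\xi(x)|+|\xi'(x)|=O(e^{-\sqrt{|x|}})$, such as the inverse Fourier transform of a Gevrey cutoff. Let $\xi_y(x)=\xi(x/y)/y$, let $g_R$ be the $N(0,R^2)$ density, and define
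$$\zeta_R=g_R+\xi_{Rp^4}-g_R*\xi_{Rp^4}.$$
For $|\log R|=O(L)$, the following facts are immediate.

- $\|\zeta_R\|_1\le1+O(p^{-4})$ and $\|\zeta_R'\|_1=O(1/R)$. Hence $\int\sup_{|y|\le y_0}|\zeta_R(x-y)-\zeta_R(x)|\,dx=O(y_0/R)$.
- Both $\zeta_R$ and $\zeta_R'$ have negligible mass outside $[-Rp^{13},Rp^{13}]$.
- $\hat\zeta_R(z)=1$ for $|z|\le1/(Rp^4)$. Consequently $\|\zeta_R*g_y-g_y\|_1$ is negligible for $y\ge Rp^7$.

**Likelihoods.** Give each machine an independent $D_0\sim\Gamma(K\epsilon^2I)$ and replace $B$ by $B+D_0$ in (3.1). This changes its data law by at most $\mathbb E\|GD_0\|/\tau\le p^{-5}$. Let $S_0$ be the event that all singular values of $G$ lie in $[1,p]$. Its complement has probability $e^{-\Omega(p)}$ (Davidson and Szarek, 2001). It suffices to simulate the perturbed data conditioned on $S_0$.

For a set $S\subseteq S_0$ of data pairs $(G,Y)$ and a subspace $E\subseteq\mathbb R^m$, define
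$$h_S(B,N)=\mathrm P\{(G,G(B+D_0)+N+\tau\Xi)\in S\},\qquad h_S^E(B,N)=\mathbb E\,h_S(B,N+s^3P_E\Xi'),$$
where $\Xi'$ is standard Gaussian. Call $f$ *admissible* if it has the form of $h_S$, with $\mathbb 1_S$ replaced by a function bounded in absolute value by three and vanishing off $S_0$. Given a subspace $U\subseteq\mathbb R^d$, let $f^\circ$ and $f^-$ denote the same expression with the variance of $D_0$ on $U^\perp$ reduced to $0$ and $(K-1)\epsilon^2$, respectively.

### S4. Isolating the exceptional rows

A message can reveal a few rows of the data exactly. The first lemma locates them and shows that the other rows are harmless on average over $B$.

**Lemma 1.** *Let $\mathbf v$ be an orthonormal list in $\mathbb R^m$ of length at least $b$. There is a collection of $p^{O(p)}$ orthonormal lists in $\mathrm{span}(\mathbf v)$, each shorter than $\mathbf v$ by $b-1$. Each entry of each list has an attached $b$-dimensional subspace, called its block. Every $T\subseteq S_0$ admits a map $\ell_T$ into this collection with the following property.*

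*If $S\subseteq\ell_T^{-1}(\mathbf v')$, $v\in\mathbf v'$ has block $E$, $w\in\mathbb R^d$ is a unit vector, $\|B\|\le s^2$, and $1\le R\le R_0p^{-5}$, then*
$$\Gamma(t^2ww^\top)*|h_S-\zeta_R*_{vw^\top}h_S|\le t^{-\nu/5}\,\Gamma(t^2ww^\top)*h_T^E+t^{-b\nu/5}\tag{S.2}$$
*at $(B,N)$, for every $N$. Here $*_{vw^\top}$ is convolution in $N$ along $vw^\top$. For $T=S_0$, (S.2) holds for all $S\subseteq S_0$, unit $v$, and $E$. Both statements also hold for $h^-$.*

*Proof.* Put $\lambda=1/R_0$. Fix a $b$-dimensional $E$ and rotate the rows so that $E$ corresponds to the first $b$ of them. Write $G=(G_E,G_o)$ and $Y=(Y_E,Y_o)$. Let $\mathsf g$ be the law of $G_E$, and let $P$ project onto the null space of $G_o$, whose dimension is at least $\nu$. A *tube* is a set
$$\{G_E:\|P(G_E^\top z-x)\|<p^2/t\},\qquad z\in\mathbb R^b,\ x\in\mathbb R^q.$$

*Partition.* For fixed $(G_o,Y)$, consider the section of $T$ in $G_E$. If its measure exceeds $t^{-b\nu/4}$, start with $E_0=\{0\}$. Whenever a tube with $\mathrm{dist}(z,E_0)>\lambda$ contains more than a fraction $t^{-\nu/2}$ of the current set, intersect with it and add $z$ to $E_0$.

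Given the earlier tubes, a new tube has Gaussian probability at most $\{p^2/(\lambda t)\}^\nu\le t^{-3\nu/4}$. After $b$ intersections the measure would be both greater than and at most $t^{-3b\nu/4}$. The process therefore stops with $\dim E_0<b$.

Remove the resulting *piece* and repeat, until the remainder has measure at most $t^{-b\nu/4}$. There are finitely many pieces. Taking the first eligible rational $(z,x)$ makes the construction measurable. By Fatou's lemma, no tube with real parameters remains eligible.

*Labels.* Fix a $\lambda p^{-9}$-net of the unit sphere of $E$, of size $p^{O(1)}$. Label each piece by a net point $v$ within $\lambda p^{-9}$ of a unit vector orthogonal to $E_0$. Label the remainder arbitrarily.

Begin with $E$ spanned by the first $b$ entries of $\mathbf v$. Record the label $v$ of the data, replace $E$ by the span of $E\cap v^\perp$ and the next entry of $\mathbf v$, and continue. The recorded labels form $\ell_T$. They determine their blocks and take $p^{O(p)}$ values.

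*Estimate.* Condition on $D_0$ and absorb it into $B$. Evaluate the difference in (S.2) at $B+tgw^\top$, with $g\sim N_q(0,I)$. Write it as an integral over the law of $(G_o,Y_o)$, Lebesgue measure in $Y_E$, and $\mathsf g$.

The signed noise density in the block has two factors. The factor for the columns orthogonal to $w$ is at most $\tau^{-bd}$ and does not involve $g$. The factor for column $w$ has Fourier transform
$$e^{-\tau^2\|z\|^2/2}\{1-\hat\zeta_R(z^\top v)\}.$$
With negligible error, restrict to $\|Y_E-N_E\|\le s^3$ and $\|z\|\le p^8$. These ranges have volume $e^{O(p)}$. Every remaining frequency has $|z^\top v|\ge2\lambda$. Hence $\mathrm{dist}(z,E_0)>\lambda$ for each piece labeled $v$.

The law of $Y_o$ involves $g$ only through $G_og$, so we can first integrate over $Pg$. For a piece $\mathcal S$ and a frequency $z$, the integral over $G_E$ has the form
$$\int_{\mathcal S}\psi(G_E)e^{-\mathrm itz^\top G_EPg}\,d\mathsf g,\qquad|\psi|\le\tau^{-bd}.$$
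Its mean square is at most
$$\tau^{-2bd}\iint_{\mathcal S\times\mathcal S}e^{-t^2\|P(G_E-G_E')^\top z\|^2/2}\,d\mathsf g\,d\mathsf g\le2\tau^{-2bd}t^{-\nu/2}\mathsf g(\mathcal S)^2,$$
by the stopping rule.

Sum the square roots over the pieces. The integrated measure of the sections of $T$ is at most $e^{O(p)}\Gamma(t^2ww^\top)*h_T^E$, up to a negligible term. Indeed, the block noise density in $h_T^E$ is at least $e^{-O(p)}$ on the retained range. The remainders contribute $e^{O(p)}t^{-b\nu/4}$. This gives (S.2).

For $T=S_0$, use any block containing $v$ and treat the whole space as one piece with $E_0=\{0\}$. The conclusion follows because $h_{S_0}^E\ge1/2$ for every $E$. ∎

### S5. A cutoff for frequencies of low rank

Fix $U$ with $d'=\dim U^\perp\ge d/2$, and identify $U^\perp$ with $\mathbb R^{d'}$. Let $\gamma=\Gamma(\epsilon^2I)$ on $\mathbb R^{q\times d'}$.

**Lemma 2.** *For $1\le\rho\le s$ and $4\le4i<d'$, there is a signed measure $\omega$ with the following properties.*

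*(a) $\|\omega\|\le p^{O(pi)}$, and $|\omega|$ has negligible mass outside the ball of radius $\rho p^7$.*

*(b) $|\hat\omega(Z)-\hat\gamma(Z)|\le Q^{-pi}$ whenever $\sigma_i(Z)\le1/(\rho Q)$.*

*(c) $\omega=\sum_V\Gamma_V*\omega_V+\omega'$, where $V$ ranges over $e^{O(pi)}$ subspaces of dimension $4i$, $\|\omega'\|\le Q^{-pi}$, and*
$$\Gamma_V=\Gamma\{(\rho/2Q)^2P_V^\perp+\epsilon^2I/2\}.$$
*Each $|\omega_V|$ is dominated by a mixture $\bar\omega_V$ of laws $\Gamma(C)$ with $C\preceq\rho^2p^7I$, of total mass $p^{O(pi)}$.*

*Proof.* Let $\Pi(Z)$ be the part of degree at most $4pi$ of the polynomial $\det(I+\rho^2Z^\top Z)^p$. Define
$$\hat\omega(Z)=\hat\gamma(Z)\,\Pi(Z)\det(I+\rho^2Z^\top Z)^{-p}.$$
Put $x_j=\rho^2\sigma_j(Z)^2$. Then $\hat\omega/\hat\gamma$ is the probability that a sum of independent $\mathrm{Bin}\{p,x_j/(1+x_j)\}$ variables is at most $2pi$. If $x_i\le Q^{-2}$, failure requires at least $pi$ successes among trials of probability at most $Q^{-2}$. This has probability at most $(p^2/Q^2)^{pi}$, which proves (b).

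Let $X$ be a standard Gaussian $2p\times d'$ matrix. The Wishart Laplace transform gives
$$\omega=\mathbb E\,\Pi(\mathrm i\partial)\,\Gamma(\rho^2X^\top X+\epsilon^2I).$$
Let $c_1\le\dots\le c_{d'}$ be the eigenvalues of $X^\top X$. Consider any $C\succeq(\rho^2X^\top X+\epsilon^2I)/4$. As $\Pi$ is invariant under right rotations, we may expand it in an eigenbasis of $C$. Each monomial in $\rho Z$ has degree at most $2p$ in each column. The absolute coefficients sum to $p^{O(pi)}$.

The Hermite polynomials satisfy $|He_j(y)|\le(|y|+\sqrt j)^j$. On the set where the standardized argument has norm at most $p^3$, it follows that
$$|\Pi(\mathrm i\partial)\Gamma(C)|\le p^{O(pi)}\,\Omega\,\Gamma(C),\qquad\Omega=\max_{0\le j\le2i}\prod_{l\le j}(c_l+\epsilon^2/\rho^2)^{-p}.\tag{S.3}$$
Since $\Omega\le e^{O(p^2)}$, the mass outside that set is negligible by the Cauchy–Schwarz inequality. The event $\|X\|>p^3$ also contributes negligible mass.

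Put $\Delta_j=\prod_{l\le j}c_l^{-1}$. It is at most the sum of the $j\times j$ principal minors of $(X^\top X)^{-1}$. Each minor is the reciprocal of a product of independent chi-squared variables with at least $2p-d+1$ degrees of freedom. Their negative moments of order $p-d$ are at most one, so $\mathbb E\Delta_j^{p-d}\le d^{jp}$. Moreover,
$$\Omega\le(\rho/\epsilon)^{4di}\max_{j\le2i}\Delta_j^{p-d},\qquad(\rho/\epsilon)^{4di}=e^{O(pi)}.$$
Thus $\mathbb E\Omega\le p^{O(pi)}$, and (a) follows.

If $c_{4i}\le Q^{-2}$, then $\Delta_j\le Q^{-4i}\Delta_{4i}$ for $j\le2i$. This event therefore contributes mass at most $p^{O(pi)}Q^{-4i(p-d)}$. Put it and the negligible parts into $\omega'$.

Otherwise, take the span of the bottom $4i$ eigenvectors of $X^\top X$. Choose $V$ within $s^{-2}$ of it, in the operator norm of projections, from a fixed net of size $s^{O(di)}=e^{O(pi)}$. Subtracting the covariance of $\Gamma_V$ from $\rho^2X^\top X+\epsilon^2I$ leaves at least a quarter of the latter matrix. Factor out $\Gamma_V$ and apply (S.3) to obtain (c). ∎

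### S6. From local averages to pointwise bounds

Fix $U$ as in Section S5 and $N$ with $\|N\|\le p^3$. Define
$$[f]_{u,R}(B)=\sup\{|\Gamma(C)*f|(B,N'):\ 0\preceq C\preceq u^2P_U^\perp,\ N'P_U=NP_U,\ \|N'\|\le R\}.$$

**Lemma 3.** *Let $(f_\alpha)$ be at most $e^{O(pL^3)}$ admissible functions, let $u\in\{u_0,\dots,u_{2r}\}$, and let $p^3\le R\le p^{O(1)}$. There are finitely many tests on $B$, given by (S.6). Each carries a subspace $V\subseteq U^\perp$ and depends on $N$ only through $NP_U$. If no test fires at $B$, then*
$$\sum_\alpha[f_\alpha]_{u,R}\le t^{o(p)}\Big[\Gamma(t^2P_U^\perp)*\sum_\alpha|f_\alpha^-|\Big]_{uQ^3,\,Rp^{26}}+\exp(-pL^{25/8}).\tag{S.4}$$

*Proof.* Put $t_a=uQ^{4a}$ and $\rho_a=uQ^{4a-2}$. For $1\le a<K$, take $\omega_a$ from Lemma 2 with parameters $(i_a,\rho_a)$. Let $\omega_K=\gamma$, which has the form (c) with the single subspace $V=U^\perp$, of dimension at most $8i_K$. For admissible $f$, telescoping gives
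$$f=\sum_{a=0}^{K-1}\omega_{a+1}*f_a,\qquad f_a=\theta_a*f^\circ,\qquad\theta_a=\gamma^{*(K-a-1)}*(\gamma-\omega_1)*\cdots*(\gamma-\omega_a).$$
Note that $f_0=f^-$, and that $\|\theta_a\|\le p^{O(pi_a)}$ for $a\ge1$.

*Step 1.* We show that, everywhere and for $a\ge1$,
$$\Gamma(t_a^2P_U^\perp)*|f_a|\le Q^{-\nu i_a/3}.\tag{S.5}$$
Fix the noise argument and $BP_U$. As a function of the remaining columns $D$, $f^\circ=\mathbb E\psi(G,GD)$ with $|\psi|\le3$. By (S.1), it suffices to bound the average of $|f_a|$ over an arbitrary ball $\mathcal B$ of radius $t'=t_ap^{-6}$.

Let $\chi$ be the indicator of the concentric ball of radius $t'(1+2p^{-3})$, convolved with $\Gamma(t'^2p^{-12}I)$. Then $\|\chi\|_2^2\le2\,\mathrm{vol}(\mathcal B)$. By Lemma 2(a), $f_a=\theta_a*(\chi f^\circ)$ on $\mathcal B$, up to a negligible term.

Let $\psi_G(D)=\chi(D)\psi(G,GD)$, and let $P$ project onto the null space of $G$. The second factor does not depend on $PD$. Multiplication by it therefore commutes with Fourier projection onto $\{\|PZ\|>p^9/t'\}$, where $\hat\chi$ has negligible relative $L^2$ mass. After discarding those frequencies, the Cauchy–Schwarz inequality gives
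$$|\mathbb E\hat\psi_G(Z)|^2\le\varpi(Z)\,\mathbb E|\hat\psi_G(Z)|^2,\qquad\varpi(Z)=\mathrm P(\|PZ\|\le p^9/t').$$
By Plancherel's theorem, the mean square of $f_a$ over $\mathcal B$ is $O(\sup_Z\varpi|\hat\theta_a|^2)$, up to a negligible term.

If $\sigma_{i_a}(Z)\le1/(\rho_aQ)$, Lemma 2(b) gives $|\hat\theta_a(Z)|\le p^{O(pi_a)}Q^{-pi_a}$. Otherwise, represent the null space of $G$ as the row space of a standard Gaussian $\nu\times q$ matrix $X$. Then
$$\varpi(Z)\le\mathrm P(\|X\|>p^3)+\mathrm P(\|XZ\|\le p^{12}/t')\le\text{negligible}+(p^{18}/Q)^{\nu i_a}.$$
Since $\log Q\gg L$, this proves (S.5).

*Step 2.* Fix $V$ in the decomposition of $\omega_{a+1}$ and write $i=i_{a+1}$. We remove the supremum from $[\Gamma_V*\omega_V*f_a]_{u,R}$.

On $S_0$ we have $GG^\top\succeq I$. Hence $\Gamma_V*f^\circ$, as a function of $N'P_U^\perp$, is a Gaussian smoothing of a bounded function. The standard deviation is at least $\tau$ on the columns in $V$, and at least $\rho_{a+1}/2Q$ on the other columns of $U^\perp$. It is therefore reproduced, up to a negligible term, by the product kernel $\zeta$ with respective factors $\zeta_{\tau p^{-7}}$ and $\zeta_{Rp^{10}}$.

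The envelope $\bar\zeta(x)=\sup_{\|\Delta\|\le R}|\zeta(x-\Delta)|$ has mass $p^{O(pi)}$, and negligible mass outside $\|x\|\le Rp^{25}$. Put
$$\bar f_a(B)=\int_{\|x\|\le Rp^{25}}|f_a|(B,NP_U+x)\,\bar\zeta(x)\,dx.$$
For all $(C,N')$ in the supremum,
$$|\Gamma(C)*\Gamma_V*\omega_V*f_a|(B,N')\le\Gamma(C)*\Gamma_V*\bar\omega_V*\bar f_a(B)+\text{negligible}.$$

Next, take $e^{O(pi)}$ covariances $C'\preceq u^2P_V$ whose square roots form an $s^{-1}$-net. For some such $C'$, we can couple $D\sim\Gamma(C)$ and $D'\sim\Gamma(C')$ so that
$$\|DP_V-D'\|\le p^3/s,\qquad\|DP_V^\perp\|\le up^3,$$
outside an event of negligible probability. The shift $D-D'$ satisfies the hypothesis of (S.1) for $\Gamma_V$. Thus
$$\sum_\alpha[\Gamma_V*\omega_V*f_{\alpha,a}]_{u,R}\le2F,\qquad F=e^{-p^3}+\Gamma_V*\bar\omega_V*\sum_{C'}\Gamma(C')*\sum_\alpha\bar f_{\alpha,a}.$$

*Step 3.* The test indexed by $(a,V)$ has *scale* $t_a$, and *fires* if
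$$F(B)>\Lambda\bar F(B),\qquad\bar F=\Gamma(t_a^2P_U^\perp)*F,\qquad\Lambda=\exp(pi_{a+1}L^{9/8}).\tag{S.6}$$
Suppose that none fires. For $a\ge1$, the factors $\Lambda$, $p^{O(pi)}$, and $e^{O(pL^3)}$ are all $Q^{o(pi_a)}$. By (S.5), this level contributes at most $Q^{-\nu i_a/4}$. Each remainder $\omega'$ contributes at most $Q^{-pi_{a+1}/2}$. Since $i_1\log Q\ge L^{13/4}$, these terms fit in the last term of (S.4).

For $a=0$, we have $\Lambda p^{O(pi_1)}=t^{o(p)}$. The Gaussians in $\bar F$ contain the factor $\Gamma(t^2P_U^\perp)$, and their remaining covariance is at most $(uQ^3)^2P_U^\perp$. This gives the first term of (S.4). ∎

**Lemma 4.** *On an extension of the probability space, there is an event $\mathcal G$ of probability $1-o(1)$ with the following property. Fix any sequence of tests with subspaces $(U_j,V_j)$ such that $U_{j+1}\supseteq U_j\oplus V_j$. For some constant $c_0>0$,*
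$$\mathrm P(\mathcal G\text{ holds and all the tests fire})\le\exp\Big(-c_0\,pL^{1/8}\sum_j\dim V_j\Big).$$

*Proof.* There are $O(L)$ possible scales. For each scale $t_a$, write $B=\tilde B+t'X$, where $t'=t_ap^{-6}$ and $X$ is standard Gaussian and independent of $\tilde B$. Let $\mathcal G$ be the event that all these matrices satisfy $\|X\|\le p^2$.

Consider a test of scale $t_a$, and put $B_U=\tilde B+t'XP_U$. On $\mathcal G$, (S.1) gives $F(B)\le2F(B_{U\oplus V})$ and $\bar F(B_U)\le2\bar F(B)$. Firing therefore implies
$$F(B_{U\oplus V})>\Lambda\bar F(B_U)/4.\tag{S.7}$$
Comparing Gaussian densities on $V$, and then applying (S.1) on the other columns, gives
$$\mathbb E\{F(B_{U\oplus V})\mid\tilde B,XP_U\}\le p^{6q\dim V}\,\Gamma(t_a^2P_V)*F(B_U)\le4p^{6q\dim V}\bar F(B_U).$$
Since $\dim V\le8i_{a+1}$, the conditional probability of (S.7) is at most $\exp(-pL^{9/8}\dim V/16)$.

The event (S.7) is determined by $\tilde B$ and $XP_{U\oplus V}$, so these bounds multiply over tests of the same scale. Some scale accounts for at least a fraction of order $1/L$ of the total dimension. ∎

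### S7. Proof of Proposition 1

**The algorithm.** Maintain the span $U$ of the column queries, initially $\{0\}$. For each machine, maintain sets $S\subseteq T\subseteq S_0$ and a list $\mathbf v$. Initially $S=T=S_0$ and $\mathbf v$ is the standard basis. The set $T$ records the machine's messages, and $S$ also records its labels.

When the protocol calls a machine, its message function partitions $T$ into sets $T_M$. Process the call in two steps, each of which partitions $S$ into parts $S_\alpha$.

1. In the *label step*, apply Lemma 1 to $\mathbf v$ and each $T_M$, and partition $S$ by the resulting label. Put $T_\alpha=T$. After a label is drawn, it replaces $\mathbf v$. Query the $b-1$ row directions removed from $\mathrm{span}(\mathbf v)$.
2. In the *message step*, take $\alpha=M$ and $S_\alpha=S\cap T_\alpha$.

Suppose that the machine has completed $j$ steps, and let $N$ be its noise matrix. Let $\zeta$ be the product of the kernels $\zeta_{R_{j+1}p^{10}}$ along $vw^\top$, for $v\in\mathbf v$ and $w$ in an orthonormal basis of $U^\perp$. Form the two admissible families
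$$f_\alpha=h_{S_\alpha}-\zeta*_Nh_{S_\alpha}\qquad\text{and}\qquad h_{T_\alpha}^E,$$
where $E$ ranges over the $p^{O(p)}$ blocks that can occur in $r$ calls.

Run the tests of Lemma 3 for both families, with $(u,R)=(u_{j+1},2R_{j+1})$. If one fires, query its columns $V$, replace $U$ by $U\oplus V$, and recompute. Abort instead if $\dim U$ would exceed $J=d/L^{1/16}$.

When no test fires, draw $\alpha$ with probability proportional to $h_{S_\alpha}(B,N^*)$, where
$$N^*=N-P_{\mathrm{span}(\mathbf v)}NP_U^\perp$$
is known from the queries. Replace $(S,T)$ by $(S_\alpha,T_\alpha)$. The number of queries is at most $J+rbk=o(d)$.

**Aborting is unlikely.** Fix $N_1,\dots,N_k$. Each test is determined by the earlier labels, messages, and firings. The labels and messages have at most $(\kappa^pp^{O(p)})^{rk}=e^{O(pd)}$ possible values. A firing with subspace $V$ can be specified in $e^{O(p\dim V)}$ ways. There are therefore $e^{O(pd)}$ possible histories. By Lemma 4, the probability that any history fires subspaces of total dimension greater than $J$ is at most
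$$\exp\{O(pd)-c_0\,pdL^{1/16}\}+o(1)=o(1).$$
We may also assume that $\|B\|\le sp^2$.

**Comparison with the protocol.** Consider the ideal version of the algorithm that uses $N$ in place of $N^*$. Given $B$ and the $N_l$, the machines' data are independent, and conditioning on the history restricts each to its current set $S$. Until it aborts, the ideal version thus generates the true board exactly.

We prove by induction that, after a machine's $j$th step, the following hold outside an event of probability $O(p^{-8})$.

(I) $h_S(B,N)\ge\kappa^{-2rp}$.

(II) $h_S(B,N+\Delta)\le2h_S(B,N)$ for all $\Delta\in\mathrm{span}(\mathbf v)\otimes U^\perp$ with $\|\Delta\|\le R_j$.

(III) $[h_T^E]_{u_j,R_j}(B)\le t^{o(p)}h_S(B,N)$ for every block $E$.

These hold initially, because $h_{S_0}$ is a constant at least $1/2$. They persist when $U$ grows or $\mathrm{span}(\mathbf v)$ shrinks. Below, $h_S$ without arguments means $h_S(B,N)$.

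*Property (I).* Except with probability $p^{-8}$, a step reduces $h_S$ by at most a factor of $p^8$ times the number of parts. Over all steps, $h_S\ge\kappa^{-rp}p^{-O(p)}$.

*Property (III).* In either kind of step, $\sum_\alpha h_{T_\alpha}^E\le p^{O(p)}h_T^E$ pointwise. Apply (S.4) to the second family. The factor $\Gamma(t^2P_U^\perp)$ supplies the variance missing from $h^-$, so (I) and (III) give
$$\sum_{\alpha,E}[h_{T_\alpha}^E]_{u_{j+1},R_{j+1}}\le t^{o(p)}h_S.$$
The ideal version draws $\alpha$ with probability $h_{S_\alpha}/h_S$. Markov's inequality therefore restores (III). The factors $t^{o(p)}$ accumulate over only $2r$ steps.

*Property (II).* Telescoping $\zeta$ writes $f_\alpha^-$ as a sum of at most $p^2$ differences of the form in (S.2). Each is convolved in $N$ with a measure of mass at most two, supported up to negligible mass in radius $R_{j+1}p^{25}$.

Lemma 1 applies to these differences with the set $T_\alpha$. In a message step this follows from the label just drawn. In a label step it follows from the preceding call's label, or from $T=S_0$. Its restriction on $\|B\|$ fails only with negligible probability under the Gaussian convolutions in (S.4). Combining (S.4), (S.2), and (III), we obtain
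$$\sum_\alpha[f_\alpha]_{u_{j+1},2R_{j+1}}\le t^{-\nu/5+o(p)}h_S+\kappa^pt^{-b\nu/5+o(p)}+\exp(-pL^{25/8})\le p^{-8}h_S.$$
The last inequality uses (I) and the choice of $b$.

Let $\Delta$ range over the ball of radius $R_{j+1}$ in $\mathrm{span}(\mathbf v)\otimes U^\perp$. The function $\sup_\Delta|\zeta(x-\Delta)-\zeta(x)|$ has integral $O(p^{-8})$ and negligible mass outside radius $R_j$. Since $\sum_\alpha h_{S_\alpha}=h_S$ pointwise, (II) and the last display yield
$$\sum_\alpha\sup_\Delta|h_{S_\alpha}(B,N+\Delta)-h_{S_\alpha}(B,N)|=O(p^{-8})\,h_S.\tag{S.8}$$
Markov's inequality now restores (II).

Finally, $\Delta=N^*-N$ lies in the ball in (S.8). The algorithm and its ideal version thus draw $\alpha$ from laws within $O(p^{-8})$ in total variation. There are at most $2rk$ steps, so they can be coupled to agree with probability $1-o(1)$. ∎
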